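# MONOTONIC ENSEMBLES ARE UNIVERSAL OR, IN THE WORST CASE, NO BETTER THAN ONE KRONECKER TERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sums of monotonic models are monotonic, so ensembling is a natural way to enlarge a monotonic model class. Kronecker-Factored Lattice (KFL) relies on this. Enough KFL terms express every lattice function, but training constrains each term to be monotonic separately. We ask how much fit ensembling still guarantees under that constraint. For $D$ independent, identically distributed features and the hardest balanced monotonic target, the best ensemble of unlimited size explains a $\Theta(\log^2D/D)$ fraction of the variance. A single term already attains this order. We derive this from a dichotomy for every monotonic class that contains the additive models and is closed under ensembling and fixing features: either the class approximates all monotonic functions, or its guarantee is $\Theta(\log^2D/D)$. Missing one function of finitely many features is therefore enough to make the Kahn–Kalai–Linial bound tight. For KFL on fair bits we prove the same rate for logistic loss with any fixed label noise.

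## 1 INTRODUCTION

Monotonicity is a common requirement on learned models, and enforcing it cheaply usually means imposing a stronger condition. Monotonic lattices (Gupta et al., 2016) enforce it exactly, at a cost exponential in the number of features. Morioka et al. (2021) reduce the cost by summing $M$ products of one-dimensional functions. They prove that capacity grows with $M$ until every lattice function is reached. That theorem concerns unconstrained terms, whereas their training procedure makes every term monotonic. We ask what increasing $M$ guarantees for the class that is actually trained.

Several monotonic classes are known to miss some monotonic functions. Examples are one-hidden-layer networks with nonnegative weights (Daniels & Velikova, 2010; Mikulincer & Reichman, 2022) and sums of increasing submodular and supermodular functions (Bai & Bilmes, 2018). On the positive side, Kahn et al. (1988) imply that a linear model explains an $\Omega(\log^2D/D)$ fraction of the variance of every balanced monotonic Boolean function of fair bits. Related bounds hold for threshold functions (O'Donnell & Wimmer, 2009; Chen & Dai, 2026). The tribes function (Ben-Or & Linial, 1985) shows that this order is tight for linear models, and Blum et al. (1998) prove a corresponding limit for learners with polynomially many queries. Neither result limits an arbitrarily large ensemble, and KFL in fact explains a constant fraction of the variance of tribes. The best bound for KFL that we can extract from earlier constructions is $O(\log^4D/D)$. It uses the monotonic version, due to Meka (2017), of the resilient function of Ajtai & Linial (1993).

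This paper makes four contributions: (1) rules that bound explained variance under conjunction and disjunction, (2) a dichotomy giving the exact worst-case order for every class with the above closure properties and every feature distribution, (3) one sequence of targets that is almost maximally hard for all non-universal classes on fair bits, and (4) tight bounds for KFL under both squared and logistic loss.

## 2 NOTATION AND OVERVIEW OF MONOTONIC ENSEMBLES

Features are drawn independently from a distribution $P$ on $\mathbb R$ that is not a point mass. Its support is $\Omega$. By *fair bits* we mean that $P$ is uniform on $\{0,1\}$. Functions on $\Omega^D$ are bounded and Borel, *increasing* means nondecreasing in every feature, and closures are taken in $L^2(P^D)$. We write $\operatorname{sd}$ for standard deviation and $\log$ for the natural logarithm. A *target* is an increasing $\{0,1\}$-valued function. It is *balanced* if its mean lies in $[1/3,2/3]$. We use Harris's inequality (Harris, 1960): increasing functions of independent variables have nonnegative covariance.

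When all features are constrained, the training procedure of Morioka et al. (2021, Proposition 2 and Section 3.5) produces functions

$$h(\mathbf x)=\beta+\sum_{m=1}^M\sigma_m\prod_{d=1}^D u_{m,d}(x_d),\qquad \sigma_m=\pm1,\quad u_{m,d}\ge0,\quad \sigma_mu_{m,d}\text{ increasing}. \tag{1}$$

Let MKFL be the class of all functions of the form (1). It covers every ensemble size, lattice size and increasing input calibration.

More generally, let $\mathcal C=(\mathcal C_D)_{D\ge1}$, where $\mathcal C_D$ is a set of increasing functions on $\Omega^D$. We call $\mathcal C$ *hereditary* if it satisfies two conditions:

1. Each $\mathcal C_D$ contains the constants and is closed under nonnegative linear combinations.
2. Fixing some features of a member, and listing the others in any order, gives a member.

The class is *calibrated* if the closure of each $\mathcal C_D$ contains every increasing function of a single feature. It is *universal* if each closure contains every increasing function. MKFL is hereditary and calibrated.

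The *explained variance* of $f$ and the *guarantee* of $\mathcal C$ are

$$\operatorname{Ex}(f)=\operatorname{Var}f-\inf_{h\in\mathcal C_D}\mathbb E(f-h)^2,\qquad R_D(\mathcal C)=\inf_{f\text{ a balanced target}}\frac{\operatorname{Ex}(f)}{\operatorname{Var}f}.$$

Suppose $\mathcal C$ is hereditary. Optimizing the scale and bias of $h$ shows that $\operatorname{Ex}(f)$ is the least nonnegative number such that

$$\operatorname{Cov}(f,h)\le\sqrt{\operatorname{Ex}(f)}\,\operatorname{sd}(h)\quad\text{for all $h$ in the closure of }\mathcal C_D. \tag{2}$$

## 3 WORST-CASE FIT OF HEREDITARY CLASSES

Our first proposition controls explained variance when targets are combined.

**Proposition 1.** *Let $\mathcal C$ be hereditary. Let $g_1,\dots,g_N$ be targets on disjoint blocks of features, which need not cover all features, and let $\mu_i=\mathbb Eg_i$. Then*

$$\operatorname{Ex}\Big(\bigvee_i g_i\Big)\le\sum_i\operatorname{Ex}(g_i), \tag{3}$$

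$$\operatorname{Ex}\Big(\bigwedge_i g_i\Big)+\prod_i\mu_i^2\le\prod_i\big(\operatorname{Ex}(g_i)+\mu_i^2\big). \tag{4}$$

*Proof of Proposition 1.* Let $h(\mathbf x,\mathbf y)$ belong to the class and let $w\ge0$. Then $H(\mathbf x)=\mathbb E_{\mathbf y}[w(\mathbf y)h(\mathbf x,\mathbf y)]$ belongs to the closure of the class. Otherwise some $u\in L^2$ would separate $H$ from that closed convex cone, giving $\mathbb E[uH]>0$ and $\mathbb E[u\,h(\cdot,\mathbf y)]\le0$ for every $\mathbf y$, contrary to Fubini's theorem. So (2) applies to all such averages. In particular, unused features can be averaged out. Write $V_i=\operatorname{Ex}(g_i)$.

For (3), let $f=\bigvee_i g_i$ and let $h_i$ be the conditional expectation of $h$ given block $i$. The function $\sum_i g_i-f$ is increasing, so Harris's inequality gives

$$\operatorname{Cov}(f,h)\le\sum_i\operatorname{Cov}(g_i,h_i)\le\sum_i\sqrt{V_i}\,\operatorname{sd}(h_i)\le\Big(\sum_iV_i\Big)^{1/2}\operatorname{sd}(h).$$

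The last step uses Cauchy–Schwarz and Bessel's inequality $\sum_i\operatorname{Var}h_i\le\operatorname{Var}h$.

For (4), by induction it suffices to treat $g_1(\mathbf x)g_2(\mathbf y)$. Put

$$a(\mathbf x)=\mathbb E_{\mathbf y}h,\qquad v(\mathbf x)=\operatorname{Var}_{\mathbf y}h,\qquad \Delta(\mathbf x)=\operatorname{Cov}_{\mathbf y}(g_2,h).$$

Harris's inequality gives $\Delta\ge0$, and hence (2) gives $\Delta^2\le V_2v$. Apply (2) to $g_1$ and $H=\mathbb E_{\mathbf y}[g_2h]=\mu_2a+\Delta$, and then use Cauchy–Schwarz twice:

$$\begin{aligned}
\operatorname{Cov}(g_1g_2,h)&=\operatorname{Cov}(g_1,H)+\mu_1\mathbb E\Delta\\
&\le\mu_2\sqrt{V_1}\operatorname{sd}(a)+\sqrt{V_1}\operatorname{sd}(\Delta)+\mu_1\mathbb E\Delta\\
&\le\mu_2\sqrt{V_1}\operatorname{sd}(a)+\sqrt{V_1+\mu_1^2}\,\sqrt{\mathbb E\Delta^2}\\
&\le\sqrt{\mu_2^2V_1+(V_1+\mu_1^2)V_2}\;\sqrt{\operatorname{Var}a+\mathbb Ev}.
\end{aligned}$$

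Since $\operatorname{Var}a+\mathbb Ev=\operatorname{Var}h$, this is (4). $\square$

### 3.1 THE GUARANTEE OF A SINGLE TERM

The next proposition is the Kahn–Kalai–Linial bound in the form we need. It follows from Talagrand (1994) and the binary encoding of Bourgain et al. (1992), and we claim no novelty for it.

**Proposition 2.** *There is an absolute $c>0$ such that every increasing $f:\Omega^D\to[0,1]$ satisfies*

$$W(f):=\sum_d\operatorname{Var}\big(\mathbb E[f\mid x_d]\big)\ge c\,(\operatorname{Var}f)^2\,\frac{\log^2D}{D}.$$

*Every calibrated hereditary class has $\operatorname{Ex}(f)\ge W(f)$. Explained variance arbitrarily close to $W(f)$ is also achieved by (1) with $M=1$, lattice size $2$ and piecewise linear calibrators.*

See Appendix A for the proof.

### 3.2 THE DICHOTOMY

Our main result is that only a universal class can improve on this order.

**Proposition 3.** *Let $\mathcal C$ be hereditary and calibrated. Exactly one of the following holds:*

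1. *$\mathcal C$ is universal, and $R_D(\mathcal C)=1$ for all large $D$.*
2. *$\mathcal C$ is not universal, and $R_D(\mathcal C)=\Theta(\log^2D/D)$.*

*In the second case the lower constant is absolute. The upper constant depends on $\mathcal C$ and $P$, and the upper bound does not require calibration.*

See Appendix A for the proof.

The hard target is a read-once AND–OR formula in disjoint copies of any one target that the class misses. Such formulas are a classical means of amplification (Valiant, 1984; O'Donnell, 2004). Here the work lies in losing only a constant factor.

To see why this is possible, take a target with $n$ features and mean $\mu$, and put $\chi=\operatorname{Ex}/\mu^2$. Suppose $\mu$ and $\chi$ are small. A conjunction of two copies doubles $n$ and $\log(1/\mu)$, and roughly doubles our bound on $\chi$. A disjunction of $N\ll1/\mu$ copies multiplies $n$ by $N$ and roughly divides that bound by $N$. Alternating the two operations keeps $\chi$ small while nearly preserving $n\chi/\log^2(1/\mu)$. We choose the fan-ins so that the errors are summable.

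### 3.3 DEPENDENCE OF THE HARD TARGET ON THE MODEL CLASS

The target can be chosen before the class, at an arbitrarily slowly growing cost. Some such cost is necessary.

**Proposition 4.** *Let the features be fair bits.*

1. *For every $\omega(D)\to\infty$ there are balanced targets $f_D$ such that every non-universal hereditary class has $\operatorname{Ex}(f_D)\le\omega(D)\log^2D/D$ for all large $D$.*
2. *For every sequence of balanced targets $f_D$, some non-universal calibrated hereditary class has $\limsup_D\operatorname{Ex}(f_D)\,D/\log^2D=\infty$.*

See Appendix A for the proof.

## 4 ENSEMBLES OF KFL MODELS

### 4.1 SQUARED LOSS

Proposition 3 reduces the analysis of a class to finding one missed target. A function is *supermodular* if $h(\mathbf x)+h(\mathbf y)\le h(\mathbf x\vee\mathbf y)+h(\mathbf x\wedge\mathbf y)$, and *submodular* if its negative is supermodular. A *monotonic ridge function* is $\phi(\mathbf w\cdot\mathbf x)$ with $\phi$ increasing and $\mathbf w\ge\mathbf 0$.

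**Proposition 5.** *For every $P$, each of the following classes has guarantee $\Theta(\log^2D/D)$:*

1. *MKFL.*
2. *Sums of an increasing supermodular function and an increasing submodular function.*
3. *Sums of monotonic ridge functions, that is, one-hidden-layer networks with nonnegative weights, any increasing activations and any width.*
4. *Sums of functions from all three classes.*

See Appendix A for the proof.

Together with Proposition 2, this answers our question: raising $M$ from one to infinity improves the guarantee by at most a constant factor.

### 4.2 LOGISTIC LOSS

For classification, Morioka et al. (2021) train with logistic loss, so the ensemble is a logit. Given a target $f$ and $\delta\in(0,1)$, let the label $y\in\{-1,1\}$ satisfy $\mathbb E[y\mid\mathbf x]=\delta(2f(\mathbf x)-1)$. Thus labels are flipped with probability $(1-\delta)/2$. Define

$$G_\delta(f)=\log2-\inf_{h\in\mathrm{MKFL}}\mathbb E\log\big(1+e^{-yh(\mathbf x)}\big).$$

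On fair bits a full monotonic lattice represents the optimal logit, so its corresponding gain is a positive constant depending only on $\delta$.

**Proposition 6.** *Let the features be fair bits and fix $\delta\in(0,1)$. There are absolute constants $c,C>0$ such that the following hold for all large $D$.*

1. *Every balanced target has $G_\delta(f)\ge c\,\delta^2\log^2D/D$, even with $M=1$.*
2. *Some balanced target has both $G_\delta(f)$ and $\operatorname{Ex}(f)$ at most $C\log^2D/D$ for MKFL. Yet an increasing function that is a sum of $D^{O(1)}$ unconstrained KFL terms explains at least a $1/2-o(1)$ fraction of its variance.*

See Appendix A for the proof.

## 5 DISCUSSION

Proposition 6 shows that the loss of fit comes from constraining each term separately. For its target, a polynomial number of terms with a monotonic sum explains a constant fraction of the variance. No number of individually monotonic terms does so. Proposition 3 shows that adding new kinds of terms, while keeping the class hereditary, cannot improve the order of the guarantee until the class becomes universal.

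The upper bounds also apply when a model has further independent, unconstrained features. Take a target that ignores them and average them out, which cannot increase either loss. Then $D$ counts only the constrained features.

These are worst-case asymptotic results, and our constants are large. They do not conflict with the accuracy of KFL on real datasets. They also concern squared and logistic loss, not decision boundaries. On bits, every target is the threshold of a sum of conjunctions, so a nonlinear output calibrator takes the model outside the scope of our upper bounds. For logistic loss we prove the rate only for MKFL.

## 6 CONCLUSION

A calibrated monotonic class closed under ensembling and fixing features has one of two worst-case guarantees, $1$ or $\Theta(\log^2D/D)$. Ensembles of monotonic KFL terms have the second, which one term already attains. Two questions remain: (1) whether the full dichotomy holds for logistic loss, and (2) how quickly the guarantee of a universal class grows with model size.

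## SUPPLEMENTAL MATERIAL

## A PROOFS

### A.1 THE SINGLE-TERM BOUND

*Proof of Proposition 2.* Talagrand (1994, Theorem 1.5) gives an absolute $K$ such that every real function $F$ of fair bits satisfies

$$\operatorname{Var}F\le K\sum_i\frac{\|\partial_iF\|_2^2}{\log(e\|\partial_iF\|_2/\|\partial_iF\|_1)}.$$

Here $\partial_i$ is the difference in bit $i$, and zero summands are omitted. Suppose $F$ is increasing with values in $[0,1]$, and put $a_i=\mathbb E\,\partial_iF$. Then $a_i\le\|\partial_iF\|_2\le\sqrt{a_i}$. Since $t^2/\log(et/a)$ increases for $t\ge a$,

$$\operatorname{Var}F\le2K\sum_i\frac{a_i}{\log(e/a_i)}. \tag{5}$$

Generate $x_d$ by applying the quantile function of $P$ to a uniform $U_d\in(0,1)$. Let $F$ be the conditional expectation of $f$ given the first $n$ binary digits of each $U_d$. It is increasing in those digits. The function $u_d(t)=\mathbb E[f\mid U_d=t]-\mathbb Ef$ is also increasing. Its $L^2$ norm $s_d\le1/2$ satisfies $\sum_ds_d^2=W(f)$.

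Let $a_{d,j}$ be the quantity $a_i$ for digit $j$ of $U_d$. Cauchy–Schwarz gives $a_{d,j}\le2s_d$. Let $c_0\le\dots\le c_{2^j-1}$ be the averages of $u_d$ on the dyadic intervals of length $2^{-j}$. Each has absolute value at most $2^{j/2}s_d$, so

$$a_{d,j}=2^{1-j}\sum_i(c_{2i+1}-c_{2i})\le2^{1-j}(c_{2^j-1}-c_0)\le4\cdot2^{-j/2}s_d.$$

Hence $\sum_ja_{d,j}\le10s_d$. Let $n\to\infty$ in (5) and split the sum according to whether $s_d\le D^{-1/2}$. For $D\ge2$ we get

$$\operatorname{Var}f\le20K\sum_d\frac{s_d}{\log(e/(2s_d))}\le20K\Big(\frac{2\sqrt{D\,W(f)}}{\log D}+\sqrt D\,W(f)\Big).$$

One of the two resulting terms is at least $\operatorname{Var}f/2$, and either case gives the stated bound.

The increasing additive function $\sum_d\mathbb E[f\mid x_d]-(D-1)\mathbb Ef$ has squared error $\operatorname{Var}f-W(f)$. It lies in the closure of every calibrated hereditary class. It is also an $L^2$ limit of functions $\beta+\sum_d\kappa_d(x_d)$ with each $\kappa_d$ nonnegative, bounded, increasing and piecewise linear. Finally, the one-term models $\beta+\varepsilon^{-1}\big(\prod_d(1+\varepsilon\kappa_d)-1\big)$ converge uniformly to $\beta+\sum_d\kappa_d$ as $\varepsilon\downarrow0$. $\square$

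### A.2 THE DICHOTOMY

We use two lemmas. Throughout, $\mathcal C$ is hereditary and copies of a target use disjoint features.

**Lemma 1.** *Let $g$ be a target with mean $p\in(0,1)$, and let $0<t\le1/2$. There is an $N$ with $Np\le t+t^2+p$ such that the disjunction of $N$ copies of $g$ has mean in $[t,t+p]$.*

*Proof of Lemma 1.* Take the least $N$ with $1-(1-p)^N\ge t$. The last copy adds at most $p$ to the mean. By minimality, $(N-1)p\le-\log(1-t)\le t+t^2$. $\square$

Call a target $g$ an *$(\ell,A,B)$-gadget* if it has at most $Ae^{\sqrt\ell}$ features and

$$e^{-\ell}\le\mathbb Eg\le(1+1/\ell)e^{-\ell},\qquad \operatorname{Ex}(g)\le B\ell^2e^{-2\ell-\sqrt\ell}.$$

For large $\ell$, let $r(\ell)$ be the positive solution $r$ of $2r+\sqrt r+\log2=\ell+\sqrt\ell$. Equivalently,

$$e^{-2r-\sqrt r}=2e^{-\ell-\sqrt\ell}. \tag{6}$$

**Lemma 2.** *There is an absolute $\ell_*\ge1000$ with the following property. Let $\ell\ge\ell_*$, $r=r(\ell)$ and $\gamma=1+3/\sqrt\ell$. Then $\ell/2\le r\le2\ell/3$. If an $(r,A,B)$-gadget with $B\le1$ exists, then so does an $(\ell,\gamma A,\gamma B)$-gadget.*

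*Proof of Lemma 2.* Each numerical inequality below holds once $\ell$ exceeds an absolute constant. The defining equation gives $\ell/2\le r\le(\ell+\sqrt\ell)/2\le2\ell/3$.

Let $g$ be the given gadget, put $V=\operatorname{Ex}(g)$, and let $g'$ be the conjunction of two copies of $g$. By (6), its mean $p$ satisfies

$$e^{-2r}\le p\le4e^{-2r}=8e^{\sqrt r-\sqrt\ell}e^{-\ell}\le e^{-\ell}/\ell.$$

Also $V\le r^2e^{-\sqrt r}p\le2p/\ell$. Hence (4) gives $\operatorname{Ex}(g')\le V(2p+V)\le2pV(1+1/\ell)$.

Apply Lemma 1 to $g'$ with $t=e^{-\ell}$, obtaining a disjunction $g''$ of $N$ copies. Its mean lies in the required interval, and $Np\le(1+2/\ell)e^{-\ell}$. By (6), its number of features is at most

$$2NAe^{\sqrt r}\le(1+2/\ell)\,2Ae^{2r+\sqrt r-\ell}=(1+2/\ell)Ae^{\sqrt\ell}\le\gamma Ae^{\sqrt\ell}.$$

By (3) and (6),

$$\operatorname{Ex}(g'')\le(1+1/\ell)(1+2/\ell)\,2e^{-\ell}V\le(1+1/\ell)(1+2/\ell)\,B(2r)^2e^{-2\ell-\sqrt\ell}.$$

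Since $(2r)^2\le\ell^2(1+\ell^{-1/2})^2$, this is at most $\gamma B\ell^2e^{-2\ell-\sqrt\ell}$. $\square$

*Proof of Proposition 3.* Balanced targets exist for all large $D$, and the universal case is immediate. They have variance at least $2/9$, so Proposition 2 gives the lower bound. It remains to prove the upper bound for a non-universal class.

Every increasing function is a uniform limit of a constant plus nonnegative combinations of targets, namely its superlevel indicators. Hence some target $b$, say on $k$ features, lies outside the closure of $\mathcal C_k$. Its mean $\mu$ lies in $(0,1)$, and $\operatorname{Ex}(b)<\mu-\mu^2$. Fix $\theta<1$ with

$$\operatorname{Ex}(b)+\mu^2\le\theta\mu. \tag{7}$$

We first construct gadgets for $\ell\in[\ell_*/2,\ell_*]$. Choose $m$ so large that, throughout this interval,

$$\mu^m\le e^{-\ell}/\ell,\qquad 2\theta^m\le\tfrac12\ell^2e^{-2\ell-\sqrt\ell}.$$

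The conjunction of $m$ copies of $b$ has mean $\mu^m$ and, by (4), explained variance at most $(\theta\mu)^m$. Apply Lemma 1 to it with $t=e^{-\ell}$, so that $N\mu^m\le2$. The result has at most $s:=2km\mu^{-m}$ features and, by (3), explained variance at most $2\theta^m$. It is therefore an $(\ell,s,1/2)$-gadget.

Now let $\ell\ge\ell_*$. Set $\ell_0=\ell$ and $\ell_{i+1}=r(\ell_i)$, stopping at the first $J$ with $\ell_J<\ell_*$. Then $\ell_J\ge\ell_*/2$, and

$$\sum_{i<J}\frac3{\sqrt{\ell_i}}\le\frac3{\sqrt{\ell_*}}\sum_{j\ge0}(2/3)^{j/2}<\log2.$$

Start with an $(\ell_J,s,1/2)$-gadget and apply Lemma 2 a total of $J$ times. The factors $\gamma$ have product at most $2$, so $B\le1$ at every step. We obtain an $(\ell,2s,1)$-gadget.

Finally, for large $D$ choose $\ell$ with $2se^{\ell+\sqrt\ell}=D$. Apply Lemma 1 with $t=1/2$ to an $(\ell,2s,1)$-gadget. This uses $N\le e^\ell$ copies, and hence at most $D$ features. The resulting target $f$ has mean in $[1/2,1/2+2e^{-\ell}]$, and (3) gives

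$$\operatorname{Ex}(f)\le\ell^2e^{-\ell-\sqrt\ell}=\frac{2s\,\ell^2}{D}\le\frac{2s\log^2D}{D}.\qquad\square$$

### A.3 ONE TARGET FOR ALL CLASSES

*Proof of Proposition 4.* The targets and constants in the last proof depend only on $P$, $b$ and $\theta$. The bound holds for every hereditary class satisfying (7).

For $k\ge2$, let $b_k$ be the conjunction, on disjoint features, of all nonconstant targets on at most $k$ bits. Run the construction with $b_k$ and $\theta=1-1/k$. This gives balanced targets $f_{D,k}$ for $D\ge D_k$, and a constant $C_k$, none of which depends on a class. Let $k(D)\to\infty$ so slowly that $D\ge D_{k(D)}$ and $C_{k(D)}\le\omega(D)$ for all large $D$. Put $f_D=f_{D,k(D)}$.

Fix a non-universal hereditary class. The ratio $(\operatorname{Ex}(g)+(\mathbb Eg)^2)/\mathbb Eg$ is at most $1$ for every nonconstant target $g$, and is less than $1$ for some target $b$. By (4), the ratio for $b_k$ is at most the ratio for $b$ once $k$ is large. So (7) holds with $b_k$ and $1-1/k$ for all large $k$. This proves part 1.

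For part 2, suppose first that $W(f_D)$ is not $O(\log^2D/D)$. Then the class of increasing additive functions suffices. Otherwise, use the Fourier expansion (O'Donnell, 2014). Since $f_D$ is a target,

$$\sum_S|S|\hat f_D(S)^2=\tfrac12\sum_d|\hat f_D(\{d\})|\le\tfrac12\sqrt{D\,W(f_D)}\le C'\operatorname{Var}(f_D)\log D$$

for some constant $C'$ and all large $D$.

For $0<\rho<1$, let $T_\rho$ be the noise operator, which averages a function after resampling each bit with probability $1-\rho$. Consider the class $\{T_\rho g:g\text{ increasing}\}$. It is closed and calibrated. It is hereditary because a restriction of $T_\rho g$ is $T_\rho$ applied to an average of restrictions of $g$. It misses $x_1x_2$, because

$$T_\rho^{-1}(x_1x_2)=\tfrac14\prod_{d=1}^2\big(1+(2x_d-1)/\rho\big)$$

strictly decreases in $x_1$ when $x_2=0$.

We have $\operatorname{Var}(T_\rho f_D)\le\operatorname{Cov}(f_D,T_\rho f_D)$. So (2) and Jensen's inequality give

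$$\operatorname{Ex}(f_D)\ge\operatorname{Cov}(f_D,T_\rho f_D)=\sum_{S\ne\emptyset}\rho^{|S|}\hat f_D(S)^2\ge\tfrac29\,\rho^{C'\log D}.$$

For $\rho=e^{-1/(2C')}$ the right side equals $\frac29D^{-1/2}$. $\square$

### A.4 KFL UNDER SQUARED LOSS

*Proof of Proposition 5.* All four classes are hereditary and calibrated, so it suffices to show that the fourth is not universal. A product of nonnegative one-feature functions is supermodular if the factors all increase or all decrease. Each term of (1) is therefore supermodular or submodular.

We claim that an increasing $H$ on $\{0,1\}^4$ satisfies

$$H(1100)+H(0011)+H(0000)\le H(1010)+H(0101)+H(1111) \tag{8}$$

in each of three cases.

- If $H$ is supermodular, add $H(1100)+H(0011)\le H(1111)+H(0000)$ to $2H(0000)\le H(1010)+H(0101)$.
- If $H$ is submodular, add $H(0000)+H(1111)\le H(1010)+H(0101)$ to $H(1100)+H(0011)\le2H(1111)$.
- If $H$ is a monotonic ridge function, use the vector identity $1100+0011=1010+0101$. It shows that one of $H(1100),H(0011)$ is at most one of $H(1010),H(0101)$. The other left-hand value is at most $H(1111)$, and $H(0000)$ is at most the remaining right-hand value.

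Choose $t$ with $0<\Pr(x_1>t)<1$, and put $z_d=\mathbf 1\{x_d>t\}$. For $h$ on $\Omega^4$, let $H(\mathbf z)=\mathbb E[h\mid\mathbf z]$. For each feature, independently draw one value conditioned on being at most $t$ and one conditioned on exceeding $t$. Then $H$ is the average of the restrictions of $h$ to the resulting copies of $\{0,1\}^4$.

Restriction preserves each of the three cases, and (8) is linear and $L^2$-continuous in $h$. So (8) holds throughout the closure of the fourth class. The target $z_1z_2\vee z_3z_4$ violates it. $\square$

### A.5 KFL UNDER LOGISTIC LOSS

For a function $\phi$ of fair bits and a nonempty set $S$ of features, write

$$I_1(\phi,S)=\mathbb E[\phi\mid\mathbf x_S=\mathbf 1]-\mathbb E\phi,\qquad I_0(\phi,S)=\mathbb E\phi-\mathbb E[\phi\mid\mathbf x_S=\mathbf 0].$$

Both are nonnegative when $\phi$ is increasing. With $F=2f-1$, the gain of a logit $h$ is

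$$\log 2-\mathbb E\log(1+e^{-yh})=\mathbb E\big[\delta Fh/2-\log\cosh(h/2)\big]. \tag{9}$$

**Lemma 3.** *Suppose $\mathbb EQ=\delta\,\mathbb EF$ and $I_j(Q,S)\ge\delta I_j(F,S)$ for all $j$ and $S$. Then $\operatorname{Ex}(f)\le\operatorname{Var}Q/(4\delta^2)$ for MKFL. If also $|Q|\le1$, then $G_\delta(f)\le\mathbb EQ^2$.*

*Proof of Lemma 3.* Expand the positive terms of (1) in the variables $x_d$ and the negative terms in the variables $1-x_d$. This writes $h$ as a constant plus a nonnegative combination of the functions $\mathbf 1\{\mathbf x_S=\mathbf 1\}$ and $-\mathbf 1\{\mathbf x_S=\mathbf 0\}$. Hence $\delta\,\mathbb E[Fh]\le\mathbb E[Qh]$, and Cauchy–Schwarz gives the first claim.

For $|q|\le1$, the quantity $\sup_u(qu-\log\cosh u)$ is the relative entropy of a sign with mean $q$ from a fair sign. It is at most the corresponding $\chi^2$ divergence, which is $q^2$. Now (9) gives the second claim. $\square$

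Meka (2017, Theorem 1.2) gives a balanced target with $I_j(f,S)=O(|S|\log^2D/D)$. Taking $Q$ affine in Lemma 3 yields the $O(\log^4D/D)$ bound mentioned in the introduction. Our construction uses a load-balancing condition like those of Ajtai & Linial (1993), Chattopadhyay & Zuckerman (2016) and Meka (2017). It differs in allowing small sets to have large influence, provided that fixing them triggers an otherwise rare event.

*Proof of Proposition 6.* For part 1, take $h$ to be $2\delta$ times the degree-one part of $F$. Since $\log\cosh u\le u^2/2$, the gain (9) is at least $2\delta^2W(f)$. Proposition 2 and its one-term approximation complete this part.

We prove part 2 in four steps. All $o(1)$ terms are uniform in $S$.

*Step 1: a random family.* Let $m=\lceil1000\log_{4/3}D\rceil$, $p=(3/4)^m$ and $N=\lceil2/p\rceil$, so that $2\le Np\le3$. For each $i\le N$, independently choose $m$ disjoint pairs of features uniformly at random. Let $T_i$ be their union, and let $g_i=1$ exactly when every one of these pairs contains a one. Let $k_i(S)$ be the number of these pairs that meet $S$. Then

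$$\mathbb Eg_i=p,\qquad I_1(g_i,S)=p\big((4/3)^{k_i(S)}-1\big).$$

A fixed set $U$ lies in $T_i$ with probability at most $(2m/D)^{|U|}$. Expanding over subsets of $S$ therefore gives

$$\mathbb E_{T_i}(4/3)^{|S\cap T_i|}\le\exp\big(2m|S|/(3D)\big). \tag{10}$$

Put $Y_i(S)=\min\{I_1(g_i,S),1/D\}$. If $1\le|S|\le D/m$, then (10) gives $\mathbb EY_i(S)\le pm|S|/D$. Using $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E\exp(D\sum_iY_i(S))\le e^{6m|S|}$. By Markov's inequality and a union bound, except with probability at most $\sum_{s\ge1}D^se^{-ms}=o(1)$,

$$\sum_iY_i(S)\le7m|S|/D\quad\text{whenever }1\le|S|\le D/m. \tag{11}$$

Next put $\Gamma=p^2\sum_{i\ne i'}\big((4/3)^{|T_i\cap T_{i'}|}-1\big)$. By (10), $\mathbb E\Gamma\le9(e^{4m^2/(3D)}-1)=o(1)$. Fix a family for which (11) holds and $\Gamma=o(1)$.

*Step 2: the target.* By monotonicity,

$$\mathbb E[g_ig_{i'}]\le p\,\mathbb E[g_{i'}\mid\mathbf x_{T_i}=\mathbf 1]\le p^2(4/3)^{|T_i\cap T_{i'}|}.$$

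Thus $X_n=\sum_{i\le n}g_i$ has variance at most $np+\Gamma$, and

$$\Pr(X_N\ge1)\ge(\mathbb EX_N)^2/\mathbb EX_N^2\ge2/3-o(1).$$

Let $f=\bigvee_{i\le n}g_i$, where $n$ is least with $\mathbb Ef\ge1/2$. Then $\mathbb Ef\le1/2+p$ and $np\ge1/2$.

The increasing function $X_n$ is a sum of at most $N2^m=D^{O(1)}$ unconstrained KFL terms, since $x\vee x'=1-(1-x)(1-x')$. After scaling and adding a bias, it explains variance

$$\frac{\operatorname{Cov}(f,X_n)^2}{\operatorname{Var}X_n}\ge\frac{(1-\mathbb Ef)^2(np)^2}{np+\Gamma}\ge\frac18-o(1).$$

This proves the last assertion of the proposition.

Since $X_N-f$ is increasing, $I_j(f,S)\le\sum_iI_j(g_i,S)$. Call $S$ *heavy* if $k_i(S)\ge0.999m$ for some $i$. If $S$ is not heavy, then $I_1(g_i,S)\le(3/4)^{m/1000}\le1/D$, so $I_1(g_i,S)=Y_i(S)$ for every $i$. For every $S$, we have $I_0(g_i,S)\le p\,\mathbf 1\{k_i(S)\ge1\}\le3Y_i(S)$.

Put $\tau=42m/D$. Combining (11) with the trivial bound $I_j(F,S)\le1+2p$ gives

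$$I_j(F,S)\le(1+2p)\min\{1,\tau|S|\}\quad\text{unless $j=1$ and $S$ is heavy}. \tag{12}$$

*Step 3: detecting heavy sets.* Let $\mathcal A$ be the increasing event that, for some $i$, at most $0.001m$ of the pairs of $g_i$ equal $00$ and at least $0.499m$ equal $11$.

Suppose $k_i(S)\ge0.999m$, and condition on $\mathbf x_S=\mathbf 1$. None of the $k_i(S)$ pairs meeting $S$ equals $00$, and each equals $11$ independently with probability at least $1/2$. By Chebyshev's inequality, $\Pr(\mathcal A\mid\mathbf x_S=\mathbf 1)=1-o(1)$.

Without conditioning, give the values $00,01,10,11$ of a pair the weights $0.01,1,1,2$. The mean weight is $1.0025$. Applying Markov's inequality to the product of the $m$ weights, and summing over $i$, gives

$$\Pr(\mathcal A)\le N\big(1.0025\cdot100^{0.001}\cdot2^{-0.499}\big)^m\le N(0.72)^m\le3(0.96)^m\le D^{-2}.$$

*Step 4: the function $Q$.* Let $L$ be $\tau\sum_d(2x_d-1)$ clipped to $[-1,1]$. Let $Q_0$ equal $1$ on $\mathcal A$ and $L$ elsewhere. Fix $\lambda\in(\sqrt\delta,1)$ and set

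$$Q=\delta\,\mathbb EF+\lambda(Q_0-\mathbb EQ_0).$$

Since $0\le\mathbb EF\le2p$ and $0\le\mathbb EQ_0\le2D^{-2}$, we have $|Q|\le1$ for large $D$. Also

$$\mathbb EQ^2\le4p^2+\tau^2D+D^{-2}=O(\log^2D/D).$$

The variable $Z=\tau\sum_{d\notin S}(2x_d-1)$ is symmetric and has variance $o(1)$. Therefore, for both values of $j$,

$$I_j(L,S)=\int_0^{\tau|S|}\Pr(|u+Z|<1)\,du\ge\min\{\lambda,\tau|S|\}\Pr(|Z|<1-\lambda)\ge(\lambda-o(1))\min\{1,\tau|S|\}.$$

We have $0\le Q_0-L\le2\cdot\mathbf 1_{\mathcal A}$, and $\mathcal A$ is increasing. Hence $I_j(Q_0,S)\ge I_j(L,S)-2D^{-2}$. Since $D^{-2}=o(\tau)$,

$$I_j(Q,S)\ge(\lambda^2-o(1))\min\{1,\tau|S|\}.$$

For large $D$ this is at least $\delta I_j(F,S)$ in every case covered by (12). In the remaining case, $j=1$ and $S$ is heavy, so Step 3 gives $I_1(Q,S)\ge\lambda-o(1)\ge\delta\ge\delta I_1(F,S)$.

Lemma 3 now bounds $G_\delta(f)$. The target does not depend on $\delta$, so the same lemma with $\delta=1/2$ bounds $\operatorname{Ex}(f)$. $\square$
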